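# A Short Convergence Proof for a Filter-Based Evolutionary Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Clevenger, Ferguson and Hart that their filter-based evolutionary algorithm generates a multipoint pattern search sequence with probability one. The hypotheses are theirs: rational mutation directions and scaling factor, elitist selection, random sampling and bounded populations. The proof consists of one induction and one union bound. We measure progress by the algorithm's own acceptance test, and we show that the statement is false if progress is read literally as Pareto dominance. We also derive the accompanying stationarity results, without Lipschitz assumptions.

**Keywords**

Constrained optimization, filter methods, evolutionary algorithms, pattern search, almost sure convergence

## 1 Introduction

An evolutionary algorithm (EA) can handle constraints without a penalty function by treating their violation as a second objective. Clevenger, Ferguson and Hart (2005), cited below as CFH, analyzed an algorithm of this kind for the problem

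$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad C_i(x)\le 0,\quad i=1,\dots,m,$$

where $f$ and the $C_i$ take values in $\mathbf R\cup\{\infty\}$. We count bounds on the variables among the constraints.

Their main theorem (CFH, Theorem 4) assumes that the search stays in a compact set. It says that the best feasible and best infeasible points then almost surely form a *multipoint pattern search sequence*. It follows that these points have a limit point satisfying certain directional stationarity conditions.

We reprove the theorem and its consequences from three observations.

1. A mutation that survives selection is no longer than the diameter of the search region. Discarded mutations do not affect the mesh, so there is no need to prove that the step lengths are bounded.
2. The lexicographically best point found so far is dominated by no generated point. A stall therefore ends once each direction has been tried at this one point, and a single inequality bounds the waiting time.
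3. If a nonnegative function decreases twice in a row, it is still positive after the first decrease. This removes the distinction between feasible and infeasible limit points, and with it the need for continuity.

Section 2 specifies the algorithm and reviews related analyses. Section 3 defines multipoint pattern search sequences and uses the third observation to study their limits. Section 4 proves the main theorem from the first two observations, using no other result. Section 5 gives two examples, the first of which shows that one symbol in the original statement must be corrected.

## 2 Algorithmic Formulation

Let $h(x)=\sum_{i=1}^m\max[0,C_i(x)]^2$, so that $x$ is feasible exactly when $h(x)=0$. We compare points in the following ways.

**Definition 1.** *A point $x$* dominates *$x'$ if $h(x)\le h(x')$ and $f(x)\le f(x')$, with at least one inequality strict. It* precedes *$x'$ if $(h(x),f(x))$ is lexicographically smaller than $(h(x'),f(x'))$. It* improves on *$x'$ if it precedes $x'$ and the two points are both feasible or both infeasible.*

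All three relations are irreflexive and transitive. A point that dominates another also precedes it.

### 2.1 The Filter-Based EA

Figure 1 describes Algorithm A of CFH. Its data are a step length $\Delta_0>0$, a factor $\tau=a/b>1$ with $a,b$ positive integers, integers $\nu_{\min}<0\le\nu_{\max}$, and a matrix $D\in\mathbf Q^{n\times q}$, which we identify with its set of columns. Each pattern $D_t\subseteq D$ is a positive spanning set, meaning that its nonnegative combinations fill $\mathbf R^n$.

> Choose a nonempty population $W_0$ and a pattern $D_0$. For $t=0,1,\dots$:
>
> 1. Draw a fixed number of random pairs $(w,d)\in W_t\times D_t$, and generate the offspring $w+\Delta_t d$.
> 2. Select $W_{t+1}$ from $W_t$ and the offspring, and update the incumbents.
> 3. Apply the first case that holds.
>    - *Success:* an incumbent has changed. Set $\Delta_{t+1}=\tau^\nu\Delta_t$ for an integer $0\le\nu\le\nu_{\max}$, and choose $D_{t+1}$.
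>    - *Contraction:* an incumbent is locally optimal. Set $\Delta_{t+1}=\tau^\nu\Delta_t$ for an integer $\nu_{\min}\le\nu<0$, and choose $D_{t+1}$.
>    - *Idle:* otherwise, set $\Delta_{t+1}=\Delta_t$ and $D_{t+1}=D_t$.

Figure 1: Algorithm A. The theorem concerns infinite runs, so the stopping test is omitted.

The *incumbents* $x_t$ and $y_t$ are a lexicographically least feasible point and a lexicographically least infeasible point among those generated before iteration $t$, including $W_0$. As in the analysis of CFH, a tie does not displace an incumbent. We write $\varpi$ for an incumbent that does not yet exist, and its first replacement counts as an improvement. Put $v_t=(x_t,y_t)$. By construction,

$$v_{t+1}=v_t\ \Longrightarrow\ \text{no point generated through iteration } t \text{ improves on an incumbent.}\tag{1}$$

The contraction test uses the following notion.

**Definition 2.** *A point $z$ is* locally optimal *at iteration $t$ if every point $z+\Delta_t d$, $d\in D_t$, has been generated and none of them dominates $z$.*

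Selection and sampling are restricted only as follows.

**Assumption 1.** *There are constants $\mu$ and $p>0$ such that, for all $t$,*

- *$W_t$ contains the existing incumbents and has at most $\mu$ points, and*
- *given the history before iteration $t$, each pair in $W_t\times D_t$ is drawn in that iteration with probability at least $p$.*

Uniform sampling satisfies this with $p=1/(\mu q)$. The remaining hypothesis is the compactness assumption of CFH.

**Assumption 2.** *With probability one, $\bigcup_t W_t$ is bounded.*

The bound may depend on the run. The wording in CFH can also be taken to bound only the incumbents, and Appendix A shows that this weaker hypothesis suffices.

### 2.2 Related Analyses

The use of a rational mesh to force step lengths toward zero is due to Torczon (1997). Audet and Dennis (2003) combined it with refining subsequences and the derivative of Clarke (1990), and Audet and Dennis (2004) extended that analysis to filters. Hart (2001, 2003) developed pattern search theory for EAs. Theorem 1 below is the standard argument from this literature, included for completeness.

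The closest work is CFH, which contains the only earlier proof of the main theorem that we know. We keep their mesh and their idea that an endless stall must leave some direction unsampled. The fact that long steps leave a compact set is also used by them and by Audet and Dennis (2003), in order to bound every step length. We apply it only to surviving offspring.

Audet et al. (2025, 2026) dispense with the mesh, but they do so by changing the acceptance rule, so their results do not cover Algorithm A. Their 2026 result on $h$, like that of CFH, assumes Lipschitz continuity and treats infeasible limits as a separate case. Vicente and Custódio (2012) study direct search on discontinuous functions by means of Rockafellar derivatives.

## 3 Multipoint Pattern Search Sequences

We first restate Definition 4 of CFH.

**Definition 3.** *A sequence $\{v_t\}$, with step lengths $\Delta_t$ and positive spanning sets $D_t\subseteq D$, is a* multipoint pattern search sequence *if:*

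1. *It is infinite, and its points other than $\varpi$ lie in a compact set.*
2. *$\Delta_t=\Delta_0\tau^{r_t}$ with $r_t\in\mathbf Z$.*
3. *There are a finite set $U\subset\mathbf R^n$ and an integer $r_{\max}>0$ such that, with $\rho_t=\min_{k\le t}r_k$,*
$$x_t,y_t\in\{\varpi\}\cup(U+G_t),\qquad\text{where } G_t=\Delta_0\,a^{\rho_t}b^{-r_{\max}}D\mathbf Z^q.$$
4. *When $v_{t+1}=v_t$, one of $x_t,y_t$ is locally optimal and $\nu_{\min}\le r_{t+1}-r_t<0$.*
5. *When $v_{t+1}\ne v_t$, each entry that changes improves on its predecessor and $0\le r_{t+1}-r_t\le\nu_{\max}$.*

CFH express the improvement in condition 5 with their symbol for dominance. The two relations agree on feasible points. On infeasible points their algorithm accepts any decrease in $h$, even if $f$ increases, and Example I shows that the definition must allow this too.

**Definition 4.** *A* refining subsequence *is a convergent sequence of points $z_t\in\{x_t,y_t\}\setminus\{\varpi\}$, indexed by an infinite set $K$ along which $\Delta_t\to0$. A direction $s$ is* associated *with it if, for each $t\in K$, the point $z_t+\Delta_t s$ has been generated and does not improve on $z_t$.*

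Failure to improve is the sense in which CFH use the word "filtered" in their proofs. The next theorem shows that refining subsequences exist.

**Theorem 1.** *Every multipoint pattern search sequence has $\liminf_t\Delta_t=0$. If it satisfies (1), it has a refining subsequence with a positive spanning set of associated directions.*

*Proof.* Suppose $r_t$ is bounded below. Then $G_t$ is eventually constant, and it is a discrete group because $D$ is rational. By conditions 1 and 3 the sequence visits finitely many points, so it improves only finitely often. From then on condition 4 lowers $r_t$ at every step, a contradiction.

Thus $r_{t+1}<\rho_t$ for infinitely many $t$. At these indices condition 4 gives a locally optimal incumbent $z_t$, and $\Delta_t\le\tau^{-\nu_{\min}}\Delta_{t+1}\to0$. Pass to a subsequence on which $z_t$ converges and $D_t$ is constant. By (1), the directions of this pattern are associated. □

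For a function $g$ that is finite near $\hat z$, define, following Clarke (1990),

$$g^\circ(\hat z;s)=\limsup_{y\to\hat z,\ \lambda\downarrow0}\frac{g(y+\lambda s)-g(y)}{\lambda}\in[-\infty,\infty].$$

The following theorem contains Theorems 2 and 3 of CFH.

**Theorem 2.** *Let $\{z_t\}_{t\in K}$ be a refining subsequence with limit $\hat z$ and associated direction $s$.*

*(a) If $h$ is finite near $\hat z$, then $h^\circ(\hat z;s)\ge0$.*

*(b) If $f$ is finite near $\hat z$ and $h(z_t+\Delta_t s)=h(z_t)$ for all large $t\in K$, then $f^\circ(\hat z;s)\ge0$.*

*Proof.* If $g^\circ(\hat z;s)<0$, then every sufficiently short step along $s$ near $\hat z$ decreases $g$. So for large $t\in K$,

$$g(z_t)>g(z_t+\Delta_t s)>g(z_t+2\Delta_t s).$$

In (a), take $g=h$. The last value is nonnegative, so the first two points are infeasible. In (b), take $g=f$. The first two points have the same value of $h$. Either way $z_t+\Delta_t s$ improves on $z_t$, although $s$ is associated. □

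When $g$ is strictly differentiable at $\hat z$, the quotient defining $g^\circ(\hat z;s)$ converges to $\nabla g(\hat z)^Ts$. This yields Corollaries 1–3 of CFH.

**Corollary 1.** *Let $\hat z$ be the limit of a refining subsequence.*

*(a) If the associated directions span positively and $h$ is strictly differentiable at $\hat z$, then $\nabla h(\hat z)=0$.*

*(b) If $\hat z$ is interior to the feasible region and $f$ is finite near $\hat z$, then $f^\circ(\hat z;s)\ge0$ for every associated $s$.*

*(c) If $f$ is strictly differentiable at $\hat z$, then $-\nabla f(\hat z)$ lies in the polar of the cone generated by the directions to which Theorem 2(b) applies, over all refining subsequences with limit $\hat z$.*

*Proof.* For (a), write $-\nabla h(\hat z)$ as a nonnegative combination of associated directions. Theorem 2(a) then gives $-\|\nabla h(\hat z)\|^2\ge0$. For (b), $h$ vanishes near $\hat z$, so Theorem 2(b) applies. For (c), the inequality $\nabla f(\hat z)^Ts\ge0$ passes from the generators to the cone. □

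## 4 Analysis of the Filter-Based EA

Let $T$ be the set of iterations of Algorithm A that are not idle. We now prove the main theorem.

**Theorem 3.** *Under Assumptions 1 and 2, with probability one, $\{v_t\}_{t\in T}$ is a multipoint pattern search sequence in the sense of Definition 3.*

*Proof.* An idle iteration changes none of $v_t$, $\Delta_t$ and $D_t$, so deleting it only removes a repetition. Conditions 2, 4 and 5 then restate step 3 of the algorithm.

*Condition 3.* Let $R$ be the diameter of $\bigcup_tW_t$. Choose an integer $r_{\max}>0$ with $\Delta_0\tau^{r_{\max}}\|d\|>R$ for all nonzero $d\in D$. A point of $W_{t+1}\setminus W_t$ has the form $w+\Delta_t d$ with $w\in W_t$ and $0<\Delta_t\|d\|\le R$. Hence $\rho_t\le r_t\le r_{\max}$, and

$$\Delta_t d=\underbrace{a^{r_t-\rho_t}\,b^{r_{\max}-r_t}}_{\text{an integer}}\cdot\Delta_0\,a^{\rho_t}b^{-r_{\max}}d\in G_t.$$

The groups $G_t$ increase with $t$, so $W_t\subseteq W_0+G_t$ by induction. Take $U=W_0$.

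*Condition 1.* Assumption 2 supplies the compact set, so it remains to show that $T$ is infinite. Fix $k$ and condition on the history before iteration $k$. Let $z=x_k$ if this point exists, and $z=y_k$ otherwise.

Until a success occurs, $z$ stays in the population and no generated point precedes it, so none dominates it. A stretch of idle iterations starting at $k$ must therefore end once every pair $(z,d)$, $d\in D_k$, has been drawn, because $z$ is then locally optimal. There are at most $q$ such pairs. While the stretch lasts, each iteration misses a given pair with conditional probability at most $1-p$. Hence

$$\Pr(\text{iterations }k,\dots,k+N-1\text{ are all idle})\le q(1-p)^N.\tag{2}$$

Letting $N\to\infty$ shows that $T$ almost surely has an element $\ge k$. There are countably many $k$, so $T$ is almost surely infinite. □

Deleting idle iterations preserves (1). Under Assumptions 1 and 2, Algorithm A therefore almost surely has a refining subsequence with a positive spanning set of associated directions. Theorem 2 and Corollary 1 describe its limit.

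## 5 Examples

The following examples explain the distinctions in Definition 1. Both have $n=1$ and $D_t=D=\{-1,1\}$.

### 5.1 Example I

This example shows that Theorem 3 fails if "improves on" is replaced by "dominates". Let $f(x)=-x^2$, with constraints $x^2\le0$ and $-2\le x\le2$. Use a population of one point, with $y_0$ uniform on $[-1,1]$. Take $\Delta_0=1$, $\tau=2$, $\nu_{\min}=-1$ and $\nu_{\max}=0$.

Almost surely, every generated point is an irrational number in $[-2,2]$. Such a point is infeasible and has $h(x)=x^4$. Since $h$ increases and $f$ decreases with $|x|$, no generated point dominates another. Condition 5, read with dominance, would force the sequence to be constant.

However, Theorems 3 and 1 give contractions with $\Delta_t$ arbitrarily small. At a contraction neither of $y_t\pm\Delta_t$ improves on $y_t$, so $0<|y_t|\le\Delta_t/2$. Thus $y_t$ takes infinitely many values at contractions. The index set of CFH contains every contraction under either reading, so the version with dominance fails with probability one.

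### 5.2 Example II

This example shows why the proof of condition 1 selects the lexicographically best incumbent. Let $f(x)=x^2$, with constraints $-3\le x\le1$, and suppose that $W_t=\{0,3/2\}$ and $\Delta_t=1$.

The possible offspring are $-1$, $1$, $1/2$ and $5/2$, and none improves on an incumbent. Yet $1/2$ dominates $y_t=3/2$. Trying every direction at $y_t$ therefore produces neither a success nor local optimality. Trying every direction at $x_t=0$ forces a contraction.

## 6 Discussion

The original proof reaches condition 3 in stages. It argues from local optimality and the contraction rule that all step lengths are bounded, and then expands each incumbent along its ancestry. The induction given here uses neither local optimality nor the rule that decides when steps grow or shrink. It does not refer to $f$ or $h$ at all.

The probabilistic part is reduced to inequality (2), which uses neither rationality nor boundedness. The original argument tracks only which directions are sampled, and Example II shows that the parent matters as well. Naming the parent closes this gap and gives an explicit geometric bound on the length of a stall. Finally, the two derivative theorems now share one argument.

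These simplifications leave the main limitation of the theory in place. The set of directions is finite, so a limit on the boundary of the feasible region need not be a KKT point, as the examples of CFH show.

## A Analysis with Bounded Incumbents

Suppose that only the incumbents are known to be bounded. A distant member of the population might then produce a success with a very long step, a possibility that the argument of CFH does not address. The following lemma, which is not needed under Assumption 2, handles this case.

**Lemma 1.** *Under Assumption 1, if the set $B$ of all incumbents of a run is bounded, then $r_t$ is bounded above on that run.*

*Proof.* Let $M=(\mu+1)\nu_{\max}$. Since $D\mathbf Z^q$ is discrete, there is an integer $i>0$ such that every nonzero vector of

$$L=\Delta_0\tau^i b^{-M}D\mathbf Z^q$$

is longer than the diameter of $B$. Each translate of $L$ then contains at most one point of $B$.

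We claim that $r_t<i+M$ for all $t$. Otherwise let $u$ be the first index with $r_u\ge i+M$. Let $s<u$ be the last earlier index with $r_s<i$, which exists because $r_0=0$. For $s<t<u$ we have $0\le r_t-i<M$, so $\tau^{r_t-i}b^M$ is an integer and $\Delta_t d\in L$ for all $d\in D$. Hence $W_{s+1},\dots,W_u$ lie in $W_{s+1}+L$, which contains at most $\mu$ points of $B$.

Each success installs a point that has never been an incumbent. So at most $\mu$ of the iterations $s<t<u$ are successes. Counting iteration $s$ as well,

$$r_u\le r_s+(\mu+1)\nu_{\max}<i+M,$$

a contradiction. □

In the proof of Theorem 3, Assumption 2 serves only to bound the incumbents and to ensure that $r_t\le r_{\max}$ whenever the population gains a point. Lemma 1 provides such an $r_{\max}$. Theorem 3 therefore holds under Assumption 1 whenever the incumbents are almost surely bounded.
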